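# LOWER BOUNDS FOR THE INTEGER MAXIMUM FLOW PROBLEM WITH SEVERAL BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahuja and Orlin observed that in a network with integer capacities and one budget constraint, the largest integer flow value is the real optimum rounded down. We study how far this extends to $k$ budgets with nonnegative costs. Linear programming then determines the integer optimum to within $k-1$ units, and our main results say that this error is hard to reduce.

1. Under the strong exponential time hypothesis, for fixed $2\le d\le k-1$ and $\varepsilon>0$, the error cannot be reduced by $d$ units in $O(m^{d-\varepsilon})$ time, where $m$ is the number of arcs.
2. Under the exponential time hypothesis, no polynomial-time algorithm reduces it by an unbounded function of $k$.
3. When $k$ is part of the input, achieving error $(1-\varepsilon)k$ is NP-hard for every fixed $0<\varepsilon<1$.

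All three bounds hold for bipartite matching networks with unit capacities and 0/1 costs.

## 1. INTRODUCTION

Consider a directed network $G=(N,A)$ with $m$ arcs, no loops, a source $s$ and a sink $t$. Each arc $e$ has a capacity $u_e$ and consumes $c^h_e$ units of resource $h$ per unit of flow, for $h=1,\dots,k$. The *maximum flow problem with $k$ budgets* is:

$$\text{Maximize } v \tag{1a}$$

subject to

$$\sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}x_e=\begin{cases}v& i=s,\\ -v& i=t,\\ 0&\text{otherwise,}\end{cases}\tag{1b}$$

$$0\le x_e\le u_e\quad\text{for } e\in A,\tag{1c}$$

$$\sum_{e\in A}c^h_ex_e\le D_h\quad\text{for } h=1,\dots,k.\tag{1d}$$

We write $v^*$ for the optimal value of (1), and $v^I$ for its optimal value over integer flows. We make two assumptions.

**Assumption 1 (Integrality).** *The capacities are finite nonnegative integers.*

**Assumption 2 (Nonnegativity).** *The costs and budgets are nonnegative.*

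Without Assumption 2, the difference $v^*-v^I$ is unbounded already for $k=2$. Take two parallel arcs with capacities $1$ and $Q-1$, cost vectors $(Q,-Q)$ and $(-1,1)$, and zero budgets. Then $v^*\ge Q-1$ and $v^I=0$.

One application of (1) is assignment under quotas. Each edge of a bipartite graph has one of $k$ colors, and we want a largest matching with at most $D_h$ edges of color $h$. In the usual unit capacity network for bipartite matching, we let each edge cost one unit of its own color. We call the result a *cycle network* if the bipartite graph is a disjoint union of even cycles. All our lower bounds hold for cycle networks.

Ahuja and Orlin [1993] solve the case $k=1$ in polynomial time by capacity scaling, and note that $v^I=\lfloor v^*\rfloor$. For larger $k$ we must allow an error. We say that an algorithm has *error* $\rho$ if it always returns an integer between $v^I-\rho$ and $v^I$. It need not return a flow, which only strengthens the lower bounds.

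For $k=2$ and costs written in binary, deciding whether $v^I\ge1$ is NP-complete, because this includes the weight-constrained shortest path problem (Garey and Johnson [1979]). Disjoint copies show that an error below $\lfloor k/2\rfloor$ is NP-hard. We know of no stronger additive lower bound.

On the positive side, Grandoni, Ravi, Singh and Zenklusen [2014] round fractional matchings under $k$ budgets with a loss of $O(k^2)$. Balasubramanian, Kalyanasundaram and Velauthapillai [2026] report recent manuscripts with losses of $7k/3$ for bipartite matching and $6k+3$ for matroid intersection. They also give a polynomial-time rounding that loses $O(\log m)$ per color. Hogan, Scott and Tsarev [2026] treat the related problem of color-balanced matchings.

These results leave open whether some efficient algorithm is much more accurate than the linear program (1). We show that, under standard hypotheses, none is. Section 5 proves that $v^I>v^*-k$, so that returning $\lfloor v^*\rfloor-k+1$ has error $k-1$. This is the benchmark for our lower bounds. Section 3 shows that improving it by a constant factor is NP-hard when $k$ is part of the input. Section 4 contains the main result: under the strong exponential time hypothesis, for fixed $k$, each unit of improvement adds one to the required exponent of $m$.

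The exponential time hypothesis (ETH) implies that 3-SAT with $\ell$ clauses cannot be solved in $O(2^{\eta\ell})$ time for some $\eta>0$ (Impagliazzo, Paturi and Zane [2001]). The strong version (SETH) states that for every $\varepsilon>0$ there is a clause width for which satisfiability with $\ell$ variables cannot be decided in $O(2^{(1-\varepsilon)\ell})$ time. All algorithms in this paper are deterministic.

## 2. RELATIONSHIP TO SYSTEMS OF LINEAR EQUATIONS

Let $k\ge2$, and consider a system with integer data:

$$\sum_{j=1}^r a_{hj}z_j=b_h\quad\text{for }h=1,\dots,k-1,\qquad z\in[0,1]^r.\tag{2}$$

It is standard to represent a 0/1 variable by the two perfect matchings of an even cycle. We arrange the colors so that each fractional variable costs one unit of flow, and so that a lost unit buys little else. For this we need evenly colored sequences.

Given nonnegative integers $a_1,\dots,a_k$ with sum $W>0$, create items of color $h$ with the marks $1/a_h,2/a_h,\dots,1$. Sorting all items by mark gives a *balanced sequence* for $(a_1,\dots,a_k)$.

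**Lemma 1.** *Any $\ell$ cyclically consecutive items of a balanced sequence include at least $\ell a_h/W-2k$ items of color $h$.*

**Proof.** A prefix whose last mark is $\theta$ has between $\theta a_h-1$ and $\theta a_h$ items of color $h$. Its length $\ell'$ therefore lies between $\theta W-k$ and $\theta W$, and its number of items of color $h$ is within $k$ of $\ell'a_h/W$. A cyclic interval, or its complement, is the difference of two prefixes. ♦

**Theorem 1.** *Suppose that (2) has a real solution. Then there is a cycle network with $k$ budgets, $O(\sum|a_{hj}|)$ arcs and an integer value of $v^*$, which has the following properties.*

*(a) If (2) has a solution with $f$ fractional coordinates in which every product $a_{hj}z_j$ is an integer, then $v^I\ge v^*-f$.*

*(b) If $v^I=v^*-f$, then some $z\in[0,1]^r$ with at most $f$ fractional coordinates satisfies every equation of (2) to within $4k^2f$.*

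*The network can be built in time nearly linear in its size and that of (2).*

**Proof.** We may discard zero columns. Append a $k$-th equation, equal to minus the sum of the others. Let $a^+_{hj}$ and $a^-_{hj}$ be the positive and negative parts of $a_{hj}$, and put

$$W_j=\sum_ha^+_{hj}=\sum_ha^-_{hj}.$$

For each $j$ create a cycle with $2W_j$ consecutively numbered edges. Color its odd edges by a balanced sequence for $(a^+_{hj})_h$, and its even edges by one for $(a^-_{hj})_h$. Set $D_h=b_h+\sum_ja^-_{hj}$.

Given a solution $z$ of (2), put flow $z_j$ on the odd edges of cycle $j$ and $1-z_j$ on its even edges. This fractional perfect matching uses exactly $D_h$ of color $h$. Hence $D_h\ge0$ and $v^*=\sum_jW_j$.

For (a), take the first $z_jW_j$ odd edges and the last $(1-z_j)W_j$ even edges of cycle $j$. These are the odd edges with marks at most $z_j$ and the even edges with marks above $z_j$. So we use exactly $D_h$ edges of color $h$. Deleting the last even edge from each cycle with fractional $z_j$ leaves a matching.

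For (b), take an optimal matching. Suppose it has $W_j-f_j$ edges in cycle $j$, of which $z_jW_j$ are odd, so that $\sum_j f_j=f$. If $f_j=0$, then $z_j\in\{0,1\}$. Otherwise the $2f_j$ unmatched nodes divide the matching edges of the cycle into at most $2f_j$ runs. Each run consists of consecutive odd edges or of consecutive even edges. In both cases, by Lemma 1, the number of matching edges of color $h$ in cycle $j$ is at least

$$z_ja^+_{hj}+(1-z_j-f_j/W_j)\,a^-_{hj}-4kf_j\ \ge\ a^-_{hj}+a_{hj}z_j-(4k+1)f_j.$$

Summing over $j$ and using the budgets gives $\sum_ja_{hj}z_j-b_h\le(4k+1)f$ for $h=1,\dots,k$. These $k$ residuals sum to zero. Each therefore has absolute value at most $(k-1)(4k+1)f\le4k^2f$. ♦

In both reductions below, we first test by linear programming whether a system has a real solution, and reject it if it has none.

## 3. SET COVER REDUCTION

In this section $k$ is part of the input. We use the following result of Bellare, Goldwasser, Lund and Russell [1993], in the form given by Arora, Babai, Stern and Sweedyk [1997]. For every constant $\gamma>1$, given subsets $S_1,\dots,S_r$ of a set $U$ and an integer $1\le\sigma\le r$, it is NP-hard to distinguish two cases:

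(i) some $\sigma$ of the subsets partition $U$;

(ii) every cover of $U$ uses at least $\gamma\sigma$ subsets.

Fix a rational $0<\varepsilon<1/4$ and let $\gamma=2/\varepsilon^2$. Choose a prime $p$ of polynomial size that exceeds $r$, $\sigma/\varepsilon$ and $(|U|+1)/\varepsilon$. Let $\theta=\lfloor\varepsilon p/\sigma\rfloor$, and for $0\le\alpha,\beta<p$ define

$$R_{\alpha\beta}=\{j\in\{1,\dots,r\}:(\alpha j+\beta)\bmod p<\theta\}.$$

For random $(\alpha,\beta)$, the events $j\in R_{\alpha\beta}$ are pairwise independent. Each has probability $\pi=\theta/p$, and $\varepsilon/(2\sigma)\le\pi\le\varepsilon/\sigma$.

Consider the following equations in variables $z_j,w_{\alpha\beta}\in[0,1]$:

$$\sum_{j:\,u\in S_j}z_j=1\quad\text{for }u\in U,\qquad\quad \sum_{j\in R_{\alpha\beta}}z_j-2r\,w_{\alpha\beta}=0\quad\text{for all }\alpha,\beta.\tag{3}$$

Let $k=p^2+|U|+1$, so that $p^2\ge(1-\varepsilon)k$. We multiply (3) by $16rk^3$ and apply Theorem 1. The resulting network has polynomial size.

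In case (i), let $z$ be the incidence vector of the partition. At most $\sigma\pi p^2\le\varepsilon k$ of the $w_{\alpha\beta}$ are then nonzero, and each is a multiple of $1/(2r)$. Theorem 1(a) gives $v^I\ge v^*-\varepsilon k$.

In case (ii), we claim that $f=v^*-v^I$ is at least $(1-2\varepsilon)k$. We may assume $f\le k$. Theorem 1(b) then gives a vector with at most $f$ fractional coordinates that satisfies (3) to within $1/(4r)$.

The set $J=\{j:z_j\ge1/(2r)\}$ indexes a cover, so $\pi|J|\ge1/\varepsilon$. By Chebyshev's inequality, at least $(1-\varepsilon)p^2$ of the sets $R_{\alpha\beta}$ meet $J$. For each of them,

$$\frac1{4r}\le2r\,w_{\alpha\beta}\le r+\frac1{4r},$$

so $w_{\alpha\beta}$ is fractional. This proves the claim.

An algorithm with error $(1-4\varepsilon)k$ therefore distinguishes the two cases. Renaming $\varepsilon$, we obtain the following theorem.

**Theorem 2.** *For every fixed $0<\varepsilon<1$, it is NP-hard to achieve error $(1-\varepsilon)k$ on cycle networks when $k$ is part of the input.* ♦

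## 4. SUBSET SUM REDUCTION

We now fix integers $k$ and $d$ with $2\le d\le k-1$. Constants in the asymptotic notation may depend on $k$.

An instance of the subset sum problem consists of positive integers $w_1,\dots,w_\ell\le T$, and asks whether some of them sum to $T$. Abboud, Bringmann, Hermelin and Shabtay [2022] prove that, under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that the problem cannot be solved in $O(T^{1-\varepsilon}2^{\delta\ell})$ time.

We shall encode an instance by $k-1$ equations with coefficients of size $T^{1/d}2^{o(\ell)}$. An unsolvable instance must stay unsolvable when any $k-1-d$ variables may be fractional. The difficulty is that one fractional variable can repair an entire equation, however many bits that equation carries. We therefore use the same equations at two scales. The coarse scale confines the fractional variables to rationals with small denominators. The fine scale carries $d$ tests, placed so that no $k-1-d$ variables can cancel them.

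**Step 1 (Digits).** We split the numbers into digits, as Jansen and Rohwedder [2023] do for exact integer programming. Let $\beta=\lfloor T^{1/d}\rfloor+1$, and write $w_j=\sum_{u=1}^d\beta^{u-1}w_{uj}$ with $0\le w_{uj}<\beta$.

Call an integer vector $(T_1,\dots,T_d)$ *admissible* if $0\le T_u\le\ell\beta$ and $\sum_u\beta^{u-1}T_u=T$. Since $T_1,\dots,T_{u-1}$ determine $T_u$ modulo $\beta$, there are at most $(\ell+1)^d$ admissible vectors, and they are easy to list. For each of them define

$$F_u(z)=\sum_{j=1}^\ell w_{uj}z_j-T_u\quad\text{for }u=1,\dots,d.$$

The instance is solvable if and only if, for some admissible vector, $F_1,\dots,F_d$ vanish at a common 0/1 point.

**Step 2 (Guards).** We use lines of a finite plane to isolate variables, as in the codes of Kautz and Singleton [1964]. Let $q$ be the least prime with $q\ge\max\{\sqrt\ell,2k\}$. Identify $1,\dots,\ell$ with distinct points of $\mathbb F_q^2$. Choose $2k$ parallel classes of lines, and number these lines $\lambda=1,\dots,2kq$.

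Each line receives $q$ new *guard variables*. Let $\Gamma_\lambda(z)$ be the sum of the $z_j$ over the points $j\le\ell$ on line $\lambda$, minus the sum of the guard variables of that line. There are now $r=\ell+2kq^2=O(\ell)$ variables $z_1,\dots,z_r$. Every 0/1 assignment to $z_1,\dots,z_\ell$ extends to a 0/1 vector at which all $\Gamma_\lambda$ vanish.

**Lemma 2.** *If $z\in\mathbb R^r$ has fewer than $k$ fractional coordinates and $\Gamma_\lambda(z)=0$ for all $\lambda$, then $z_1,\dots,z_\ell$ are integers.*

**Proof.** Suppose that $z_j$ is fractional for some $j\le\ell$. The $2k$ chosen lines through $j$ meet only in $j$. Fewer than $k$ of them contain another point whose variable is fractional. Each of the others must have a fractional guard variable, and there are more than $k$ such lines. ♦

**Step 3 (Packing).** Let $R=k!\,(r+k)^{k^2}$ and $P=4rR$. Define

$$E_1=F_1+\beta\sum_{\lambda=1}^{2kq}P^\lambda\,\Gamma_\lambda,\qquad E_u=F_u\quad\text{for }u=2,\dots,d.$$

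Let $H$ be the sum of the absolute values of all coefficients and constant terms of $E_1,\dots,E_d$. Since $P=\ell^{O(1)}$ and $q=O(\sqrt\ell)$, we have $H\le\beta\,2^{o(\ell)}$.

**Step 4 (Two scales).** Let $\tau=4k^3$, $Y=3R^2\tau$ and $X=2RYH$. For each admissible vector, and each $g\in\{0,\dots,r^k\}^{k-1}$, form the system

$$X\Big(\sum_{j=1}^rj^{h-1}z_j-g_h\Big)+Y\sum_{u=1}^d(r+u)^{h-1}E_u(z)=0\quad\text{for }h=1,\dots,k-1.\tag{4}$$

There are $\ell^{O(1)}$ such systems. If the instance is solvable, one of them has a 0/1 solution: extend a solution to the guard variables, and choose $g$ so that the first term vanishes. The next lemma is a robust converse.

**Lemma 3.** *Suppose that $z\in[0,1]^r$ has at most $k-1-d$ fractional coordinates and satisfies every equation of a system (4) to within $\tau$. Then the subset sum instance is solvable.*

**Proof.** Let $J\subseteq\{1,\dots,r\}$ have exactly $k-1-d$ elements and contain the indices of all fractional coordinates. Write $B_j=(1,j,\dots,j^{k-2})^{\mathsf T}$. Let $B$ be the square matrix with columns $B_j$ for $j\in J\cup\{r+1,\dots,r+d\}$.

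This is a Vandermonde matrix, so $\Delta=|\det B|$ is a positive integer. Expanding the determinant and the cofactors shows that $\Delta\le R$ and that every row of $B^{-1}$ has absolute sum at most $R$. Define

$$\gamma=B^{-1}\Big(g-\sum_{j\le r,\ j\notin J}z_jB_j\Big),$$

indexed like the columns of $B$. The vector $\Delta\gamma$ is integral. Multiplying the left side of (4) by $B^{-1}$ gives

$$|z_j-\gamma_j|\le R\tau/X\quad\text{for }j\in J,\tag{5a}$$

$$|YE_u(z)-X\gamma_{r+u}|\le R\tau\quad\text{for }u=1,\dots,d.\tag{5b}$$

Since $|E_u(z)|\le H$, inequality (5b) gives $|\gamma_{r+u}|\le(YH+R\tau)/X<1/R$. As $\Delta\gamma$ is integral, $\gamma_{r+u}=0$. Using (5b) again, $|E_u(z)|\le R\tau/Y$.

Obtain $z'$ from $z$ by replacing $z_j$ with $\gamma_j$ for each $j\in J$. Then $\Delta z'$ is integral. By (5a), every coordinate moves by less than $1/2$, and

$$|E_u(z')|\le\frac{R\tau}{Y}+\frac{HR\tau}{X}=\frac1{3R}+\frac1{6R^2}<\frac1R.$$

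Since $\Delta E_u(z')$ is an integer, $E_u(z')=0$ for every $u$.

We now unpack $E_1$. All coordinates of $z'$ have absolute value at most 2, so

$$|\Delta F_1(z')|\le3r\beta R<\beta P,\qquad|\Delta\Gamma_\lambda(z')|\le4qR<P.$$

The equation $E_1(z')=0$ makes $\Delta F_1(z')$ a multiple of $\beta P$, so $F_1(z')=0$. The first nonzero integer $\Delta\Gamma_\lambda(z')$ would then be a multiple of $P$, so all $\Gamma_\lambda(z')$ vanish.

By Lemma 2, the numbers $z'_1,\dots,z'_\ell$ are integers. They lie within $1/2$ of $[0,1]$, so each is 0 or 1. They satisfy $F_1=\dots=F_d=0$, and hence solve the instance. ♦

Apply Theorem 1 to each system (4) that has a real solution. Every resulting network has $m\le T^{1/d}2^{o(\ell)}$ arcs. If the instance is solvable, then $v^I=v^*$ in one of these networks. If it is not, Theorem 1(b) and Lemma 3 give $v^I\le v^*-(k-d)$ in all of them. So $\ell^{O(1)}$ calls to an algorithm with error $k-1-d$ decide the instance.

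Suppose that this algorithm runs in $O(m^{d-\varepsilon})$ time, where we may assume $\varepsilon\le1/2$. Including the construction of the networks, we solve the subset sum problem in $T^{1-\varepsilon/d}2^{o(\ell)}$ time. This contradicts SETH.

Suppose instead that it runs in $O(m^{cd})$ time, where $cd\ge2$. We then solve the subset sum problem in $T^c2^{o(\ell)}$ time. The textbook reduction from 3-SAT makes both $\ell$ and $\log T$ linear in the number of clauses. For a sufficiently small absolute constant $c$, this contradicts ETH. We have proved our main result.

**Theorem 3.** *Fix integers $k$ and $d$ with $2\le d\le k-1$, and consider algorithms with error $k-1-d$ on cycle networks with $k$ budgets.*

*(a) Under SETH, no such algorithm runs in $O(m^{d-\varepsilon})$ time for any $\varepsilon>0$.*

*(b) Under ETH, there is a constant $c>0$, independent of $k$ and $d$, such that no such algorithm runs in $O(m^{cd})$ time if $d\ge2/c$.* ♦

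A polynomial-time algorithm has one exponent for all $k$. Part (b) therefore has the following consequence.

**Corollary 1.** *Under ETH, every polynomial-time algorithm for cycle networks, with $k$ part of the input, has worst-case error at least $k-C$ for all $k$, where the constant $C$ depends only on the algorithm.* ♦

For $d=k-1$, the exponent in part (a) is optimal to within an additive 2. Indeed, a dynamic program that walks around the cycles and records the $k$ color counts solves a cycle network exactly in $O(m^{k+1})$ time. We do not know a matching algorithm for smaller $d$.

## 5. THE UPPER BOUND FOR LINEAR AND CONVEX COST FLOWS

It remains to justify the benchmark $k-1$. This also shows that Theorem 2 and Corollary 1 cannot be strengthened to exclude error $k-1$.

We allow each term $c^h_ex_e$ in (1d) to be replaced by a nondecreasing function of $x_e$ that vanishes at zero and is linear between consecutive integers. This covers the convex costs of Ahuja and Orlin [1993] when they are nondecreasing.

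We follow the plan of Alon's [1987] necklace theorem: take $p$ copies of an optimal flow, for a large prime $p$, and divide them into $p$ shares of equal cost. The case of a single cycle corresponds to the theorem of Stromquist and Woodall [1985]. Our treatment of slices of a cube is in the spirit of Bestvina and Brady [1997].

**Cells and their defects.** Let $x$ be an optimal real flow, closed to a circulation by a cost-free return arc $(t,s)$. Let $E$ be the set of arcs on which $x$ is fractional, and let $\mu=|E|$. We may assume $\mu\ge1$.

A vector $y\in[0,1]^E$ represents the pseudoflow $\lfloor x\rfloor+y$, whose costs are affine functions of $y$. Let $\delta_y(i)$ be its inflow minus its outflow at node $i$.

A *cell* is a word in $\{0,1,*\}^E$. The cell of $y$ has stars at the fractional coordinates of $y$. A *reading* of a cell subdivides each starred arc, and replaces the star by 1 on one half and by 0 on the other. This gives an integer pseudoflow. The *defect* $\kappa$ of a cell, or of a point in it, is the least total excess of a reading.

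**Lemma 4.** *For every $y$ there is an integer circulation, bounded above by $\lfloor x\rfloor+y$, whose flow on the return arc is at most $\kappa(y)$ below that of $\lfloor x\rfloor+y$.*

**Proof.** Decompose a best reading into cycles and $\kappa(y)$ simple unit paths, and keep the cycles. The result is equal on the two halves of each subdivided arc, so it is bounded by the smaller half. Each deleted path uses the return arc, or its fuller half, at most once. ♦

For $y\in\{0,1\}^E$ and $S\subseteq E$, let $(y,S)$ be the cell obtained by starring $S$. Place $|\delta_y(i)|$ *tokens* at each node $i$, with the sign of $\delta_y(i)$. At each of its endpoints, give an arc $e$ the sign of the change in $\delta_y$ caused by flipping $y_e$.

Form a graph on the tokens and arcs, joining two of them if they have opposite signs at a common node. No two tokens are adjacent. Let $\nu(S)$ be the size of a maximum matching in the subgraph induced by $S$ and all the tokens. We claim that

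$$\kappa(y,S)=\kappa(y)+|S|-\nu(S).\tag{6}$$

To see this, note that a reading flips one half of each arc in $S$. This creates imbalance $\pm1$ at the midpoint and adds the arc's sign at one endpoint. The absolute value of a sum of signs is their number minus twice the largest number of disjoint opposite pairs. The pairs at all nodes form a matching, and every matching can be realized by a suitable choice of halves. So the least total absolute imbalance is $2\kappa(y)+2|S|-2\nu(S)$, which proves (6). In particular, $\kappa$ does not increase on passing to a face of a cell.

**Chain complexes.** Fix a prime $p$, and take homology over $\mathbb F_p$. The cells of $[0,1]^{E\times p}$ are arrays with one row per arc and with $p$ columns, each of which is a cell. The defect of an array is the sum of the defects of its columns. Formula (6) holds for arrays, using the disjoint union of the $p$ graphs.

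Let $\mathrm{lo}_e$ count the ones in row $e$, and let $\mathrm{hi}_e$ count the ones and stars. The functions $\kappa$, $\mathrm{lo}_e$ and $\mathrm{hi}_e$ are monotone on the face poset. A family of arrays defined by bounds on them is therefore the difference of two subcomplexes. By its homology we mean the relative cellular homology of that pair, graded by the number of stars.

**Lemma 5.** *Let $y$ be a 0/1 array, $M$ a set of its positions, and $Z$ a set of its tokens, each with a neighbor in $M$. For every integer $L$, the family of arrays $(y,S)$ with $S\subseteq M$ and $\kappa(y,S)>L$ has zero homology in all degrees at most $L-\kappa(y)+|Z|$.*

**Proof.** For $I\subseteq U\subseteq M$, let $\mathcal S[I,U]$ be the subfamily with $I\subseteq S\subseteq U$.

We first give a criterion for acyclicity. Let $Z_0\subseteq Z$, and suppose that the set $W$ of its neighbors in $U$ can be matched into $Z_0$. For $S\subseteq U$, the number $\nu(S)$ is then $|S\cap W|$ plus the matching number that remains after deleting $W$ and $Z_0$. This holds because every deleted edge meets $S\cap W$. By (6), the defect does not depend on $S\cap W$. If $W\setminus I$ contains an element, pairing the sets that differ only in this element exhibits $\mathcal S[I,U]$ as the mapping cone of an isomorphism. It is then acyclic.

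Suppose that $Z$ cannot be matched into $M$. Take a minimal set $Z_0$ violating Hall's condition. Its neighborhood is nonempty and can be matched into $Z_0$. Thus $\mathcal S[\emptyset,M]$ is acyclic.

Otherwise we prove the stated vanishing for every $\mathcal S[I,U]$ such that $Z$ can be matched into $U$, by induction on $|U\setminus I|$. If $I=U$, the only possible member has $\nu\ge|Z|$, so its degree exceeds $L-\kappa(y)+|Z|$.

If $I\ne U$, pick $e\in U\setminus I$. When $Z$ can be matched into $U-e$, apply induction to the subcomplex $\mathcal S[I,U-e]$ and the quotient $\mathcal S[I+e,U]$. When it cannot, Hall's theorem gives a set $Z_0$ with exactly $|Z_0|$ neighbors in $U$, including $e$. These neighbors are matched into $Z_0$, so the criterion applies. ♦

Now choose $g\in\mathbb Z^E$ and a labeling $\sigma$ of the arcs of $E$ as *up*, *down* or *cut*. Let $\mathcal K(g,\sigma)$ be the family of arrays with $\kappa>L$ such that

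- $\mathrm{lo}_e=g_e$ for every up arc;
- $\mathrm{hi}_e=g_e$ for every down arc;
- $\mathrm{lo}_e\le g_e<\mathrm{hi}_e$ for every cut arc.

An arc $e$ is *free* in $y\in\{0,1\}^E$ if it is up and $y_e=0$, or down and $y_e=1$. A sign is *safe* at node $i$ if, for every $y$ with a token of that sign at $i$, some arc free in $y$ has the opposite sign at $i$.

*A node that meets at most one cut arc has a safe sign.* Otherwise there are counterexamples $y$ and $y'$ for the two signs, with $\delta_y(i)\ge1$ and $\delta_{y'}(i)\le-1$. At least two arcs contribute $+1$ to $\delta_y(i)-\delta_{y'}(i)$, and one of them is not cut. This arc is negative at $i$ in $y$, positive at $i$ in $y'$, and free in one of the two. This is a contradiction.

Let $\Delta(i)$ be the inflow minus the outflow of $p\lfloor x\rfloor+g$ at $i$. Put $\phi(i)=|\Delta(i)|$ if the sign of $\Delta(i)$ is safe at $i$, and $\phi(i)=-|\Delta(i)|$ otherwise. Let $\Phi(g,\sigma)=\sum_i\phi(i)$. We use three immediate properties:

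- A unit change in $\Delta(i)$ changes $\phi(i)$ by at most one.
- Relabeling a cut arc as up or down does not decrease $\Phi$.
- If $i$ has a safe sign, then $\phi(i)$ is the maximum of $\epsilon\Delta(i)$ over its safe signs $\epsilon$.

**Lemma 6.** *If $\sigma$ has $c$ cut arcs, then $\mathcal K(g,\sigma)$ has zero homology in all degrees at most $L+\Phi(g,\sigma)/2-c$.*

**Proof.** We use induction on $c$. For $c=0$, the chain complex is a direct sum over the 0/1 arrays $y$ with row sums $g$. The summand for $y$ is the family in Lemma 5, with $M$ the set of free positions.

At each node choose a safe sign attaining $\phi(i)$, and let $Z$ consist of the tokens of the chosen signs. There are $2\kappa(y)$ tokens in all, and the signs of those at $i$ sum to $\Delta(i)$. Hence $|Z|=\kappa(y)+\Phi/2$, and Lemma 5 gives the result.

Let $c>0$. For a cut arc $e$, replace its condition by $\mathrm{lo}_e\le g_e\le\mathrm{hi}_e$. The resulting family has two decompositions:

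- The part with $\mathrm{hi}_e=g_e$ is a subcomplex, with quotient $\mathcal K(g,\sigma)$.
- The part with $\mathrm{lo}_e=g_e$ is a subcomplex, with quotient $\mathcal K(g-\mathbf 1_e,\sigma)$.

The two subcomplexes are the families obtained by relabeling $e$ as down and as up. By induction and the two long exact sequences, $\mathcal K(g,\sigma)$ and $\mathcal K(g-\mathbf 1_e,\sigma)$ have isomorphic homology in all degrees at most $L+\Phi(g,\sigma)/2-c+1$.

The family is empty if some cut arc has $g_e<0$ or $g_e\ge p$. It therefore suffices to reach such a vector by unit changes on cut arcs, without letting $\Phi$ fall more than 2 below its initial value.

If the cut arcs contain an undirected cycle, send flow repeatedly around it, changing one arc at a time. At every step, $\Delta$ differs from its initial value by one unit at no more than two nodes. So $\Phi$ falls by at most 2.

Otherwise some node $i$ meets exactly one cut arc $e$. Let $\epsilon$ be a safe sign attaining $\phi(i)$. Change $g_e$ repeatedly in the direction that increases $\epsilon\Delta(i)$. Each step raises $\phi(i)$ by one and lowers $\phi$ at the other endpoint by at most one. So $\Phi$ does not fall. ♦

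**Dividing the flow.** Let $\xi=x-\lfloor x\rfloor$. By integrality of network flows, we can round each coordinate of $p\xi$ up or down to obtain $g\in\mathbb Z^E$ with $\Delta=0$. For large $p$ we have $0\le g_e<p$ for all $e$.

Let $\Pi$ be the nonempty polytope of points of $[0,1]^{E\times p}$ with row sums $g_e+\frac12$. Set $L=k(p-1)+2\mu$, and let $\Pi_L$ be the subcomplex of $\Pi$ on which $\kappa\le L$.

A cell meets $\Pi$ exactly when $\mathrm{lo}_e\le g_e<\mathrm{hi}_e$ for all $e$. The intersection is transversal, so it lowers dimensions by $\mu$ and, with the induced orientations, preserves incidence numbers. Thus $H_j(\Pi,\Pi_L)$ is the homology in degree $j+\mu$ of $\mathcal K(g,\sigma)$ with all arcs cut. By Lemma 6 it vanishes for $j\le k(p-1)$. Since $\Pi$ is convex, $\Pi_L$ is nonempty and its reduced homology vanishes in all degrees below $k(p-1)$.

We use the following Borsuk–Ulam theorem (Volovikov [1996]). Let $\mathbb Z_p$ act on a nonempty finite complex whose reduced $\mathbb F_p$-homology vanishes below degree $j$. Let it also act linearly on $\mathbb R^j$ with no nonzero fixed vector. Then every continuous equivariant map from the complex to $\mathbb R^j$ has a zero.

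Here $\mathbb Z_p$ permutes the columns cyclically. Map a point of $\Pi_L$ to the $k\times p$ matrix that records each cost of each column, minus the average of that cost over the columns. The matrices with zero row sums form a space of dimension $k(p-1)$ with no nonzero fixed vector. A zero of the map consists of columns $y^1,\dots,y^p$ with identical costs and total defect at most $L$.

The average of these columns is within $O(1/p)$ of $\xi$. By Lemma 4, they give $p$ integer flows with costs at most $D_h+O(1/p)$ and average value at least $v^*-k-O(1/p)$. There are only finitely many integer flows, so letting $p$ grow yields $v^I\ge v^*-k$.

To make the inequality strict, add an arc $(s,t)$ of capacity one that costs $D_h+1$ in each budget $h$. Then raise all budgets by a positive amount so small that no new integer flow becomes feasible. This increases $v^*$ and leaves $v^I$ unchanged. Applying the preceding bound to the new network gives our last theorem.

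**Theorem 4.** *Let $k\ge1$. Suppose that the capacities are finite integers, the budgets are nonnegative, and each arc cost is nondecreasing, zero at zero, and linear between consecutive integers. Then*

$$\lfloor v^*\rfloor-k+1\le v^I\le\lfloor v^*\rfloor.\qquad♦$$

The lower estimate is attained. Take $k$ parallel unit arcs, let arc $h$ cost $k$ in budget $h$ and nothing in the others, and set every budget to $k-1$. Then $v^*=k-1$ and $v^I=0$.

Theorem 4 estimates the optimal value. Its proof does not give a polynomial-time method for finding a flow of that value.
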